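\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathrm{P}}
\def\T{\top}
\def\eps{\epsilon}
\def\cH{\mathcal{H}}
\def\cL{\mathcal{L}}
\def\cO{\mathcal{O}}
\newcommand{\wh}[1]{\widehat{#1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}

\title{Tensor Completion for Causal Inference with Dependent Outcomes:\\ A Sharp Oracle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study tensor completion for multivariate longitudinal data when outcomes recorded together have errors that are dependent in an unknown way. For $N$ units, $T$ periods, $K$ outcomes and $r$ factors, with $N\gtrsim TK$, Auerbach, Slawski, and Zhang state a mean squared error bound of order $r\log N/(TK)$. Their bound assumes independent errors and averages over all outcomes. We replace their nuclear norm penalty with canonical correlations between two sets of periods, and we prove a finite-sample bound for each outcome and period. Its leading term, with constant one, is the risk of the best linear predictor from those periods given the loadings and the error covariance. No signal strength, eigengap, or condition number is assumed. We then show that all three terms of the bound are necessary, and that under equicorrelated errors every rotation-equivariant method, including the nuclear norm estimator, can lose a factor of order $K$. For independent errors our inequality yields a corrected form of the original bound, without the logarithm.
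\end{abstract}

\section{Introduction}

This paper asks how much additional outcomes help in imputing counterfactuals when their errors are correlated. The question comes from Auerbach, Slawski, and Zhang \cite{ASZ}, who evaluate COVID-19 mandates by stacking fatalities with influenza deaths, temperature, and rainfall. They unfold the resulting $N\times T\times K$ tensor into an $N\times TK$ matrix whose mean has rank $r$, and they complete it with a nuclear norm penalty. Their main theorem bounds the mean squared error by a multiple of
\begin{equation}\label{eq:old}
\frac{\nu^2\, r\log(N\vee TK)}{N\wedge TK},
\end{equation}
where $\nu^2$ bounds the error variance. When $N\gtrsim TK$, this is $K$ times smaller than the rate for one outcome.

Two features limit that theorem. It averages over the whole tensor, so it does not show that the outcome of interest is imputed more accurately. It also requires all errors to be independent, although outcomes measured in the same place and period usually share shocks. The second restriction matters. We show that a correlation of $1/2$ between outcomes can cost the nuclear norm estimator the entire factor $K$.

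Our main observation is that independence across periods is enough to recover the gain. Take two disjoint sets of periods. Any direction in the space of units that both sets predict well must come from the factors, whatever the covariance within each set. Canonical correlation analysis finds these directions, and a regression on them imputes the outcomes of a third period. We prove that this procedure performs almost as well as generalized least squares with known loadings and known covariance, however weak the factors are.

Section \ref{sec:method} defines the estimator and states the oracle inequality. Section \ref{sec:benefit} applies it to independent and dependent outcomes and gives lower bounds. Section \ref{sec:discussion} discusses limitations. All proofs are in the Appendix.

\section{Tensor Completion with Dependent Outcomes}\label{sec:method}

Matrix completion was brought to causal panels by Athey \emph{et al.}~\cite{Athey}. For independent errors and bounded entries, its minimax Frobenius rate is known without logarithmic factors \cite{KLT,Klopp}. Several papers after \cite{ASZ} quantify the gain for a target panel. Duan, Pelger, and Xiong \cite{DPX} give asymptotic theory under weakly correlated errors, and \cite{He,Jalan} transfer estimated singular subspaces from source matrices. Bordino, Berrett, and Klopp \cite{BBK} obtain locally minimax bounds for bilinear forms of one layer under staggered adoption. They assume i.i.d.\ Gaussian errors and a lower bound on the signal-to-noise ratio.

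A second literature weights the columns of a factor model by their precision. Generalized least squares and likelihood methods are asymptotically efficient when the factors are pervasive \cite{BT,Choi,BaiLi}. Leeb and Romanov \cite{LR} derive optimal shrinkage after whitening by a known or consistently estimated covariance. Finite-sample bounds for principal components with unknown covariance \cite{ZCW,Bing} depend on the strength of the signal relative to the size of the errors, and do not reach the generalized least squares risk.

Our estimator has its roots in multi-view learning \cite{Hotelling,KF}. The closest idea is due to Foster, Kakade, and Zhang \cite{FKZ}, who show that the \emph{population} canonical variates of two conditionally uncorrelated views lose nothing for linear prediction. Ma and Li \cite{MaLi} bound the error of sample canonical subspaces for Gaussian data, in terms of a gap between canonical correlations. Two independent sets of proxies also underlie identification in factor analysis \cite{AR} and proximal causal inference \cite{Miao}. What is new here, to our knowledge, is a finite-sample oracle inequality for the \emph{sample} variates that has leading constant one, needs no gap, and has a remainder of optimal order.

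Below, $C,C_0,c$ are positive absolute constants, $\|\cdot\|$ is the Euclidean or operator norm, $\preceq$ is the positive semidefinite order, and $n=N+TK\ge3$. A vector $\xi$ is $\psi$-sub-Gaussian, for $\psi\ge1$, if $\E\exp(\langle\xi,u\rangle^2/\psi^2)\le2$ for all unit $u$.

\subsection{Combining outcomes when the loadings and the covariance are known}

Let $Y_{itk}=A^*_{itk}+\eps_{itk}$ with mean-zero errors, where $k=1$ is the outcome of interest. Let $\Theta^*$ be the $N\times TK$ unfolding of $(A^*_{itk})$, with columns $\theta_j^*$ indexed by $j=(t,k)$. Each entry of outcome $k$ is observed with known probability $p_k$, independently of the other entries and of the errors. We write $p_j=p_k$ and let $\omega_{ij}$ be the observation indicator.\footnote{In \cite{ASZ}, a uniform subset of $n_k$ entries is observed. Keeping a random $\mathrm{Binomial}(NT,p_k)$ number of them, with $p_k=n_k/(2NT)$, produces our model. This is possible except with probability $e^{-n_k/6}$.} Set
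\begin{equation}\label{eq:ipw}
X_{ij}=\omega_{ij}Y_{ij}/p_j,\qquad X=\Theta^*+E .
\end{equation}
Then $E$ has mean zero. Its $i$th row has the covariance of the errors of unit $i$, plus a diagonal matrix with entries $(1-p_j)\E[Y_{ij}^2]/p_j$. Missing entries thus become one more source of error with unknown covariance.

Write $\Theta^*=FV^\T$, with scores $F\in\R^{N\times r}$ and loadings $V\in\R^{TK\times r}$, and let $v_j^\T$ be row $j$ of $V$. Put $\Sigma=\E[E^\T E]/N$ and $J=V^\T\Sigma^{-1}V$. An oracle that knows $V$ and $\Sigma$ can estimate the scores by generalized least squares. Its mean squared error in column $j$ is $v_j^\T J^{-1}v_j$. If $F^\T F=NI$, the best linear predictor lowers this to $v_j^\T(I+J)^{-1}v_j$. When $\Sigma=\nu^2I$, the average of $v_j^\T J^{-1}v_j$ over the columns is exactly $\nu^2r/(TK)$, the rate suggested by the parameter count in \cite{ASZ}. These oracle risks are our benchmark.

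\subsection{Combining outcomes using canonical correlations}\label{subsec:estimator}

Choose disjoint sets of columns $S_0,S_1,S_2$. The columns in $S_0$ are to be imputed, and we call $S_1$ and $S_2$ the views. Typically $S_0$ is one period and the views are two halves of the other periods. Let $X_g,E_g,\Theta^*_g$ denote the columns in $S_g$, and $V_g$ the corresponding rows of $V$.

The estimator has a threshold $\tau\in(0,1/2]$ and a ridge parameter $\mu\ge0$, as in \cite{Vinod}. Define
\[
\bar X_1=\begin{bmatrix}X_1\\ \sqrt{N\mu}\,I\\ 0\end{bmatrix},\qquad
\bar X_2=\begin{bmatrix}X_2\\ 0\\ \sqrt{N\mu}\,I\end{bmatrix},
\]
each with $N+|S_1|+|S_2|$ rows. Vectors in $\R^N$ are embedded in this larger space by appending zeros. Let $P_g$ be the orthogonal projection onto $\col(\bar X_g)$, and take a singular value decomposition $P_1P_2=\sum_l\rho_lu_lw_l^\T$. The $\rho_l$ are the canonical correlations of $\bar X_1$ and $\bar X_2$. We keep
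\[
\cH=\operatorname{span}\{u_l,w_l:\rho_l>\tau\}
\]
and let $\wh\Theta_0$ consist of the first $N$ rows of $P_{\cH}X_0$, where $P_{\cH}$ projects onto $\cH$.

The rank, the loadings and the covariance are not inputs. When $\mu=0$, the estimator is unchanged by any invertible linear transformation of the columns within a view, so the units of the additional outcomes play no role. A positive ridge is useful when $TK$ exceeds $N$.

\subsection{The estimator attains the oracle risk with leading constant one}

The main theorem applies to any matrix $X=\Theta^*+E$ satisfying the following conditions.

\medskip\noindent
{\bfseries (B1)} $\Theta^*=FV^\T$ for a fixed $V$ with $r\ge1$ columns. The matrix $F$ is fixed, or random and independent of $E$, and $\E[F^\T F]\preceq NI_r$.

\medskip\noindent
{\bfseries (B2)} The matrices $E_0,E_1,E_2$ are independent. Each has independent rows with mean zero and finite variances.

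\medskip\noindent
{\bfseries (B3)} For $g=1,2$, let $\Sigma_g=\E[E_g^\T E_g]/N$ and $\Lambda_g=\Sigma_g+\mu I$. The matrix $\Lambda_g$ is invertible, and each row of $E_g$ has covariance $\preceq\kappa\Lambda_g$. Each row of $E_0$ has covariance $\preceq\Omega$.

\medskip
Condition (B1) is a normalization that every fixed matrix of rank at most $r$ admits. Condition (B3) measures heteroskedasticity across units, and $\kappa=1$ suffices when units share a covariance. The substantive condition is (B2). It allows any dependence among the outcomes of a period if different periods are independent. It also allows serial dependence of finite range, if gaps are left between the three sets. By splitting outcomes instead of periods, it allows any serial dependence within outcomes that are mutually independent.

Define the information in each view and an effective dimension by
\[
J_g=V_g^\T\Lambda_g^{-1}V_g,\qquad d=r+\max_{g=1,2}\tr(\Sigma_g\Lambda_g^{-1}).
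\]
Form $\bar E_g$ from $E_g$ as $\bar X_g$ was formed from $X_g$. Let $m_\tau$ count the spurious correlations, that is, the canonical correlations of $\bar E_1$ and $\bar E_2$ that exceed $\tau$.

\begin{theorem}\label{thm:main}
Assume {\rm (B1)--(B3)} and $\sqrt{\kappa d/N}\le\tau\le1/2$. Then $\Delta=\wh\Theta_0-\Theta_0^*$ satisfies
\begin{equation}\label{eq:main}
\frac1N\E[\Delta^\T\Delta]\preceq
V_0(I+J_1+J_2)^{-1}V_0^\T
+40\tau^2\sum_{g=1}^2V_0(\tau^2I+J_g)^{-1}V_0^\T
+\frac{4r+2\E[m_\tau]}{N}\,\Omega .
\end{equation}
\end{theorem}

The first term is the risk of the oracle linear predictor based on both views. The second is the cost of learning the weights in one view from the other. The third is the cost of learning the loadings of the imputed columns. Since \eqref{eq:main} is a matrix inequality, it controls each outcome and each linear combination of outcomes in $S_0$.

Regressing on all columns of the views would also give the first term, but with a variance of order $TK\,\Omega/N$. That is negligible only when $N\gg(TK)^2/r$. The next lemma shows that $\tau^2$ can be of order $TK/N$, so that $N\gg TK$ is enough for our estimator.

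\begin{lemma}\label{lem:tau}
Assume {\rm (B2)--(B3)} and $\tau\le1/2$. Let $\xi_i$ be row $i$ of $[E_1\Lambda_1^{-1/2}\;\;E_2\Lambda_2^{-1/2}]$, and let $D=|S_1|+|S_2|$. Then $\E[m_\tau]\le1$ in each of the following cases.
\begin{itemize}
\item[\rm(i)] Every $\xi_i$ is $\psi$-sub-Gaussian, and $\tau\ge C\psi^2\sqrt{D/N}$.
\item[\rm(ii)] $\max_i(\E\|\xi_i\|^q)^{1/q}\le R$ for $q=8\log n$, and $\tau\ge CR\sqrt{(\log n)/N}$.
\item[\rm(iii)] $\P(\max_{g=1,2}\|E_g\|^2>N\mu)\le1/N$, and $\tau=1/2$.
\end{itemize}
\end{lemma}

\subsection{The bound extends to staggered adoption}

Policies are seldom adopted at random. Let $S_0=\{j\}$, and suppose the untreated outcomes $y=\theta_j^*+E_0$ are seen only for the units in a set $\cO$. Let $\Pi$ set to zero the coordinates of the units outside $\cO$ and leave all other coordinates unchanged. Let $\wh\theta_j$ be the first $N$ coordinates of a minimizer of $\|\Pi(y-x)\|$ over $x\in\cH$. The overlap between treated and control units is measured by the observable quantity
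\[
\wh\gamma=\min\{\|\Pi x\|^2:x\in\cH,\ \|x\|=1\},
\]
with $\wh\gamma=1$ if $\cH=\{0\}$.

\begin{proposition}\label{prop:stag}
Under the conditions of Theorem \ref{thm:main}, suppose $E_0$ is independent of $(\cO,F,E_1,E_2)$. Then $N^{-1}\E[\wh\gamma\,\|\wh\theta_j-\theta_j^*\|^2]$ is at most the right side of \eqref{eq:main}.
\end{proposition}

For example, let periods be independent and let the views contain only outcomes unaffected by the policy. Adoption may then depend in any way on the factors and on all outcomes of earlier periods. No propensity model is needed.

\section{A Reevaluation of the Benefit of Additional Outcomes}\label{sec:benefit}

We first return to the independent errors of \cite{ASZ}. We then allow dependence across outcomes, and we close with lower bounds. As in \cite{ASZ}, an error satisfies the \emph{Bernstein condition} if $\E[\eps^{2m}]\le\frac12(2m)!\,\beta^{2m-2}\nu^2$ for all $m\ge1$. We let $a\ge\max|A^*_{itk}|$ and $\sigma=a+\nu+\beta$.

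\subsection{With independent errors, the original rate holds without the logarithm}

The bound \eqref{eq:old} needs a correction before it can be improved, because it does not depend on the size of the signal. Consider the two tensors that equal $b$ everywhere except at entry $(1,1,1)$, where they equal $0$ and $2b$. Both unfoldings have rank two and spikiness ratios at most two. For large $N$ and $T$, the assumptions of \cite[Theorem 1]{ASZ} hold with half of the first outcome and all of the others observed. With probability $1/2$ the special entry is missing, and the two tensors produce the same data. For one of them, any estimator therefore has Frobenius error at least $b$ with probability at least $1/4$. Since $b$ is arbitrary, the stated bound cannot hold. Its proof applies restricted strong convexity to an error matrix whose spikiness is not controlled.

The corrected statement has $\sigma$ in place of $\nu$ and weights each outcome by its sampling rate. Let $M$ have columns $M_j=\sqrt{p_j}\,\theta_j^*$, and define the ridge leverage scores
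\[
\ell_j=M_j^\T(MM^\T+\lambda^2I)^{-1}M_j,\qquad\lambda=C_0\sigma\sqrt n .
\]
They sum to at most $r$. To impute column $j$, multiply each column $l$ of $X$ by $\sqrt{p_l}$, and assign the columns other than $j$ to the views by fair coin flips. Apply the estimator with $\tau=1/2$ and $\mu=\lambda^2/N$, and divide the result by $\sqrt{p_j}$.

\begin{corollary}\label{cor:indep}
Let $\Theta^*$ be fixed with rank $r$. Let the errors be independent and satisfy the Bernstein condition, and let $n\min_kp_k\ge\log^3n$. Then, for every column $j$,
\begin{equation}\label{eq:column}
p_j\,\E\|\wh\theta_j-\theta_j^*\|^2\le C\sigma^2(n\ell_j+r).
\end{equation}
In particular, $(NTK)^{-1}\sum_jp_j\,\E\|\wh\theta_j-\theta_j^*\|^2\le C\sigma^2r/(N\wedge TK)$.
\end{corollary}

The summed bound is the known minimax rate when the $p_k$ are equal \cite{Klopp}. Inequality \eqref{eq:column} says how that error is divided among outcomes. Suppose the additional outcomes have sampling rates bounded below. Suppose also that a column of the outcome of interest is a combination of their columns, with coefficients of squared norm $O(r/(TK))$, which is the size of an average leverage score. Then $\ell_j\lesssim p_1r/(TK)$, and the mean squared error in that column is at most of order
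\[
\sigma^2\Big(\frac r{TK}+\frac r{p_1N}\Big).
\]
Matrix completion from that outcome alone has $r/(p_1T)$ in place of $r/(TK)$.

\subsection{With dependent errors, the generalized least squares risk is attained}

Now let the vectors $\eps_{it}=(\eps_{it1},\ldots,\eps_{itK})$ be independent over $(i,t)$, with unknown covariance matrices $\Psi_t$. Let $\Psi$ be the block diagonal matrix they form, and let $\Theta^*=FV^\T$ be fixed. We impute $j=(t,k)$ from views that lie in two disjoint sets of periods other than $t$. We begin with views made of fully observed outcomes, as the additional outcomes are in the application of \cite{ASZ}.

\begin{corollary}\label{cor:gls}
Let each $\Psi_t$ be invertible and each $\Psi_t^{-1/2}\eps_{it}$ be $\psi$-sub-Gaussian. Let $V$ have rank $r$, and let $J=V^\T\Psi^{-1}V$ be the information in the complete data. Use fully observed views with $\mu=0$ and $C\psi^2\sqrt{TK/N}\le\tau\le1/2$. Suppose that, for some $\delta<1$,
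\begin{equation}\label{eq:balance}
J_1+J_2\succeq(1-\delta)J,\qquad J_1\succeq J/8,\qquad J_2\succeq J/8 .
\end{equation}
Then, for every $F\in\R^{N\times r}$,
\begin{equation}\label{eq:gls}
\frac1N\E\|\wh\theta_j-\theta_j^*\|^2\le\Big(\frac1{1-\delta}+640\tau^2\Big)v_j^\T J^{-1}v_j
+\frac{6r\,\{\Psi_{jj}+(1-p_j)a^2\}}{p_jN}.
\end{equation}
\end{corollary}

The factor in front of the oracle risk tends to one as $\delta$ and $\tau$ tend to zero, which is possible when $N\gg TK$. The convergence is uniform over the strength of the factors and over all covariances satisfying \eqref{eq:balance}, however ill conditioned. For complete data with $\Psi=\nu^2I$, averaging over columns at the smallest admissible $\tau$ gives
\[
\frac1{NTK}\E\|\wh\Theta-\Theta^*\|_{\mathsf F}^2\le\frac{\nu^2r}{(1-\delta)TK}+\frac{C\psi^4\nu^2r}{N}.
\]

Condition \eqref{eq:balance} says that the information is spread over time. Some such condition is needed, since a Gaussian factor that loads on one period cannot be told apart from a change in $\Psi_t$. If all outcomes are used and $T\ge3$ periods carry equal information, an even split satisfies \eqref{eq:balance} with $\delta=1/T$. More generally, suppose the first inequality holds with $\delta\le1/2$ and each period has information $\preceq\delta J$. The matrix Chernoff bound \cite{Tropp} then shows that a random split satisfies the other two with probability at least $1-2re^{-1/(32\delta)}$.

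A ridge handles incomplete additional outcomes and arbitrary $T$ and $K$. In this case we need only the marginal moment condition of \cite{ASZ}.

\begin{corollary}\label{cor:ridge}
Let each $\eps_{itk}$ satisfy the Bernstein condition. Let $p_k\ge p$ for $k\ge2$, $F^\T F\preceq NI$, and $r\le N/8$. Form the views from the additional outcomes, with $\tau=1/2$ and $\mu=C_0\sigma^2p^{-2}\{1+TK(\log^3n)/N\}$. If $\Psi_{S_g}$ is the principal submatrix of $\Psi$ on $S_g$, then
\[
\frac1N\E\|\wh\theta_j-\theta_j^*\|^2\le41\sum_{g=1}^2v_j^\T\big\{I+V_g^\T(\Psi_{S_g}+2\mu I)^{-1}V_g\big\}^{-1}v_j+\frac{6r\sigma^2}{p_jN}.
\]
\end{corollary}

\subsection{Each of the three terms is necessary}

For the lower bounds we take complete data. The entries of $F$ are independent standard normal, and the rows of $E$ are independent $\mathcal N(0,\Sigma)$ vectors satisfying (B2), with $\Sigma$ invertible. The set $S_0$ is one column $\theta^*=Fv$ with error variance $\Omega$. The risk of an estimator is $N^{-1}\E\|\wh\theta-\theta^*\|^2$.

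\begin{theorem}\label{thm:lower}
The following statements hold for every estimator.
\begin{itemize}
\item[\rm(a)] Even if $V$ and $\Sigma$ are known, the risk is at least $v^\T(I+J)^{-1}v$, where $J=V^\T\Sigma^{-1}V$. If $J$ is invertible, the supremum of the risk over fixed $F$ is at least $v^\T J^{-1}v$.
\item[\rm(b)] Let $r=1$, and let the data consist of $S_0,S_1,S_2$ with $|S_1|=m+1\ge2$, $|S_2|=1$ and $N\ge Cm$. Take $\mu=0$ and fix $v,\Omega,J_1,J_2$ with $J_1\ge1$ and $0<v^2/\Omega\le J_2$. The supremum of the risk over all $(V_1,\Sigma_1)$ with information $J_1$ is at least
\[
c\,v^2\,\frac{m/N}{m/N+J_2}.
\]
\item[\rm(c)] Even if $F$ is known, the supremum of the risk over $v$ is at least $r\Omega/N$, provided $N\ge r$.
\end{itemize}
\end{theorem}

Parts (a) and (c) are classical Bayes calculations. Part (a) shows that the leading constant in \eqref{eq:gls} cannot be below one. Part (b) matches the middle term of \eqref{eq:main} at the threshold $\tau^2\asymp m/N$ of Lemma \ref{lem:tau}(i). Thus the cost of not knowing the weights in one view is determined by the information in the other.

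\subsection{The nuclear norm estimator can lose a factor of order $K$}

Call an estimator \emph{rotation-equivariant} if $\wh\Theta(XQ)=\wh\Theta(X)Q$ for every orthogonal matrix $Q$. With complete data, this class contains the estimator of \cite{ASZ} for every penalty. It also contains principal components and all singular value shrinkage rules.

\begin{theorem}\label{thm:equiv}
Let $T\ge3$ and $K>r$. Let the data be complete, with independent $\eps_{it}\sim\mathcal N(0,\frac{\nu^2}2(I+\mathbf 1\mathbf 1^\T))$. In each period, let the $K\times r$ block of $V$ have orthonormal columns that are orthogonal to $\mathbf 1$. Then every rotation-equivariant estimator satisfies
\[
\sup_F\frac1{NTK}\E\|\wh\Theta-FV^\T\|_{\mathsf F}^2\ge\frac{\nu^2r}{3(T+r)} .
\]
If $N\ge CTK$, the estimator of Corollary \ref{cor:gls}, with even splits and the smallest admissible $\tau$, satisfies
\[
\sup_F\frac1{NTK}\E\|\wh\Theta-FV^\T\|_{\mathsf F}^2\le\frac{\nu^2r}{2(T-1)K}+\frac{C\nu^2r}N .
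\]
\end{theorem}

For $r\le T$, the first rate is that of a single outcome and the second is smaller by a factor of order $K$. A better analysis of the original estimator therefore could not give Corollary \ref{cor:gls}.

\section{Discussion}\label{sec:discussion}

Additional outcomes can improve imputation even when nothing is known about how their errors are related within a period. The gain is governed by the information matrix $J$, of which the count $TK$ is a special case. Canonical correlations between periods attain this gain for each outcome.

Our results have several limits. They bound expected error, whereas \cite{ASZ} states a high-probability bound, and Corollary \ref{cor:indep} adds the condition $n\min_kp_k\ge\log^3n$. The optimal constant is established for fully observed views with $N\gg TK$. With incomplete views, the weighting in \eqref{eq:ipw} adds variance that depends on the signal, and we do not claim efficiency. The estimator also discards the information in the imputed period, which costs a factor $T/(T-1)$ in balanced panels. We leave open whether that factor can be removed without assuming strong factors.

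\section*{Appendix}
\appendix

\section{Proof of Theorem \ref{thm:main}}

The argument has three parts. Part I bounds the distance from the signal to $\cH$ by a deterministic inequality. Part II takes expectations in that inequality. Part III bounds the dimension of $\cH$ and concludes. Throughout, $z\in\R^r$ is fixed and $f=Fz$. Note that $\bar X_g=FV_g^\T+\bar E_g$.

\medskip\noindent{\bfseries Part I: The discarded directions}\\
Let $\cH_1$ be spanned by the retained $u_l$ and $\cH_2$ by the retained $w_l$. Let $\cL_g$ be the orthogonal complement of $\cH_g$ in $\col(\bar X_g)$, with projection $L_g$. If $x\in\cL_1$ and $\rho_l>\tau$, then
\[
\langle x,w_l\rangle=\langle x,P_1P_2w_l\rangle=\rho_l\langle x,u_l\rangle=0 .
\]
Hence $\cL_1\perp\cH$, and likewise $\cL_2\perp\cH$. It follows that
\begin{equation}\label{eq:LL}
L_1L_2=L_1P_2=\sum_{\rho_l\le\tau}\rho_lu_lw_l^\T,\qquad\|L_1L_2\|\le\tau .
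\end{equation}
Put $\cL=\cL_1+\cL_2$, and let $P$ project onto $\col(\bar X_1)+\col(\bar X_2)$. This space is the orthogonal sum of $\cH$ and $\cL$, so
\begin{equation}\label{eq:pyth}
\|(I-P_{\cH})f\|^2=\|(I-P)f\|^2+\|P_{\cL}f\|^2 .
\end{equation}

Let $\alpha_g=\|L_gf\|$. For $x_g\in\cL_g$, \eqref{eq:LL} gives $\|x_1+x_2\|^2\ge(1-\tau)(\|x_1\|^2+\|x_2\|^2)$. We also have $\langle f,x_1+x_2\rangle\le\alpha_1\|x_1\|+\alpha_2\|x_2\|$. By Cauchy--Schwarz,
\[
\|P_{\cL}f\|^2\le(\alpha_1^2+\alpha_2^2)/(1-\tau).
\]
Define $\eta_2=\|L_1(I-P_2)f\|$ and $\eta_1=\|L_2(I-P_1)f\|$. Since $L_1f=L_1L_2f+L_1(I-P_2)f$, we have $\alpha_1\le\tau\alpha_2+\eta_2$. Symmetrically, $\alpha_2\le\tau\alpha_1+\eta_1$. The triangle inequality in $\R^2$ gives $(1-\tau)^2(\alpha_1^2+\alpha_2^2)\le\eta_1^2+\eta_2^2$. As $\tau\le1/2$,
\begin{equation}\label{eq:PL}
\|P_{\cL}f\|^2\le8(\eta_1^2+\eta_2^2).
\end{equation}

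For any $b\in\R^{S_2}$, the operator $I-P_2$ annihilates $\bar X_2b$. Therefore $(I-P_2)f=(I-P_2)\{F(z-V_2^\T b)-\bar E_2b\}$. Using $\|L_1P_2\|\le\tau$ and $L_1\preceq P_1$, we obtain
\begin{equation}\label{eq:eta}
\eta_2\le\|F(z-V_2^\T b)\|+\|P_1\bar E_2b\|+\tau\|\bar E_2b\| .
\end{equation}

\medskip\noindent{\bfseries Part II: Comparison with the oracle}\\
We use the ridge identity
\begin{equation}\label{eq:ridge}
\min_b\big\{\|z-W^\T b\|^2+s\,b^\T\Lambda b\big\}=s\,z^\T(sI+W^\T\Lambda^{-1}W)^{-1}z,
\end{equation}
valid for $s>0$ and $\Lambda\succ0$. For fixed $b_1,b_2$, conditions (B1) and (B2) give
\[
\E\|(I-P)f\|^2\le\E\|f-\bar X_1b_1-\bar X_2b_2\|^2
\le N\Big\{\|z-V_1^\T b_1-V_2^\T b_2\|^2+\sum_{g=1}^2b_g^\T\Lambda_gb_g\Big\}.
\]
Minimizing by \eqref{eq:ridge} with $s=1$ yields
\begin{equation}\label{eq:oracle}
\E\|(I-P)f\|^2\le Nz^\T(I+J_1+J_2)^{-1}z .
\end{equation}

Next fix $b$ in \eqref{eq:eta}, and put $x=\|z-V_2^\T b\|$ and $y=(b^\T\Lambda_2b)^{1/2}$. Then $\E\|F(z-V_2^\T b)\|^2\le Nx^2$ and $\E\|\bar E_2b\|^2=Ny^2$. The projection $P_1$ annihilates the last block of coordinates, so
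\[
\|P_1\bar E_2b\|^2=(E_2b)^\T G(E_2b),\qquad G=X_1(X_1^\T X_1+N\mu I)^{+}X_1^\T .
\]
The entries of $E_2b$ are independent of each other and of $G$. They have mean zero and variance at most $\kappa y^2$. Hence $\E\|P_1\bar E_2b\|^2\le\kappa y^2\,\E[\tr G]$.

We claim that $\E[\tr G]\le d$. If $\mu=0$, then $\tr G\le|S_1|\le d$. If $\mu>0$, then $\tr G=\tr\phi(X_1^\T X_1/N)$ for the increasing concave function $\phi(u)=u/(u+\mu)\le1$. Jensen's inequality and eigenvalue interlacing give
\[
\E[\tr G\mid F]\le\tr\phi(\Theta_1^{*\T}\Theta_1^*/N+\Sigma_1)\le r+\tr\phi(\Sigma_1)\le d .
\]

Since $\kappa d\le N\tau^2$, Minkowski's inequality in \eqref{eq:eta} shows that
\[
\E[\eta_2^2]\le N(x+2\tau y)^2\le5N(x^2+\tau^2y^2).
\]
Minimizing by \eqref{eq:ridge} with $s=\tau^2$ gives $\E[\eta_2^2]\le5N\tau^2z^\T(\tau^2I+J_2)^{-1}z$. The same argument applies to $\eta_1$. With \eqref{eq:pyth}, \eqref{eq:PL} and \eqref{eq:oracle}, we arrive at
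\begin{equation}\label{eq:bias}
\frac1N\E\|(I-P_{\cH})Fz\|^2\le z^\T\Big\{(I+J_1+J_2)^{-1}+40\tau^2\sum_{g=1}^2(\tau^2I+J_g)^{-1}\Big\}z .
\end{equation}

\medskip\noindent{\bfseries Part III: The retained directions}\\
The matrices $\bar X_g$ and $\bar E_g$ agree on $\ker V_g^\T$. Their common image of this kernel lies in $\col(\bar E_g)$ and has codimension at most $r$ in $\col(\bar X_g)$. Let $Q_g$ project onto it, and let $P_g^E$ project onto $\col(\bar E_g)$. Then $Q_1Q_2=Q_1P_1^EP_2^EQ_2$ has at most $m_\tau$ singular values above $\tau$. Moreover,
\[
P_1P_2-Q_1Q_2=(P_1-Q_1)P_2+Q_1(P_2-Q_2)
\]
has rank at most $2r$. By Weyl's inequality, at most $2r+m_\tau$ pairs are retained, so $\dim\cH\le4r+2m_\tau$.

Fix $w\in\R^{S_0}$ and take $z=V_0^\T w$, so that $X_0w=f+E_0w$. The vector $\Delta w$ consists of the first $N$ coordinates of $P_{\cH}E_0w-(I-P_{\cH})f$. Therefore
\[
\|\Delta w\|^2\le\|(I-P_{\cH})f\|^2+\|P_{\cH}E_0w\|^2 .
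\]
Since $E_0$ is independent of $\cH$ and has independent centered rows, $\E\|P_{\cH}E_0w\|^2\le\E[\dim\cH]\,w^\T\Omega w$. Together with \eqref{eq:bias}, this proves \eqref{eq:main}. \hfill$\square$

\section{Proofs of Lemma \ref{lem:tau} and Proposition \ref{prop:stag}}

{\bfseries Lemma \ref{lem:tau}.}
Since $\bar E_1^\T\bar E_2=E_1^\T E_2$, we always have $m_\tau\le\min(N,D/2)$. Let $Z=N^{-1}\sum_i(\xi_i\xi_i^\T-\E[\xi_i\xi_i^\T])$. The Gram matrix of $N^{-1/2}[\bar E_1\Lambda_1^{-1/2}\;\;\bar E_2\Lambda_2^{-1/2}]$ is $I+Z$. If $\|Z\|\le\tau/2$, every canonical correlation of $\bar E_1$ and $\bar E_2$ is at most $\|Z\|/(1-\|Z\|)\le\tau$, so $m_\tau=0$.

(i) For a unit vector $u$, the scalar Bernstein inequality gives $\P(|u^\T Zu|>\tau/4)\le2\exp(-cN\tau^2/\psi^4)$. A union bound over a $1/4$-net of size $9^D$ gives $\P(\|Z\|>\tau/2)\le2e^{-D}$. Hence $\E[m_\tau]\le De^{-D}\le1$.

(ii) By Markov's inequality, $\P(\|\xi_i\|>eR)\le n^{-8}$. Replace $\xi_i$ by zero on this event. By Cauchy--Schwarz, this changes $\E[\xi_i\xi_i^\T]$ by at most $R^2n^{-4}\le\tau/4$ in norm. The matrix Bernstein inequality \cite{Tropp} states that independent centered symmetric $D\times D$ matrices with $\|Z_i\|\le L$ and $\|\sum_i\E Z_i^2\|\le s$ satisfy
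\[
\P\Big(\Big\|\sum_iZ_i\Big\|\ge x\Big)\le2D\exp\{-x^2/(2s+2Lx/3)\}.
\]
Because $N^{-1}\sum_i\E[\xi_i\xi_i^\T]\preceq I$, it applies to the truncated summands of $Z$ with $L=s=e^2R^2/N$. Taking $x=\tau/4$ gives $\P(\|Z\|>\tau/2)\le n^{-7}+n^{-2}\le1/N$.

(iii) If $\|E_g\|^2\le N\mu$, then $\|E_gb\|^2\le\|\bar E_gb\|^2/2$ for all $b$. When this holds for both views,
\[
\langle\bar E_1b_1,\bar E_2b_2\rangle=\langle E_1b_1,E_2b_2\rangle\le\tfrac12\|\bar E_1b_1\|\,\|\bar E_2b_2\|,
\]
and $m_{1/2}=0$. \hfill$\square$

\medskip\noindent{\bfseries Proposition \ref{prop:stag}.}
Condition on $(\cO,F,E_1,E_2)$. We may assume $\wh\gamma>0$. Let the columns of $Q$ be an orthonormal basis of $\cH$, and let $B=Q^\T\Pi Q\succeq\wh\gamma I$. The minimizer is $Hy$ with $H=QB^{-1}Q^\T\Pi$, and $H$ is the identity on $\cH$. With $e=(I-P_{\cH})\theta_j^*$, we get
\[
Hy-\theta_j^*=He-e+HE_0 .
\]
Now $H(I-P_{\cH})H^\T=Q(B^{-1}-I)Q^\T$, so $\|He\|^2\le(1/\wh\gamma-1)\|e\|^2$. Since $He\perp e$, we have $\|He-e\|^2\le\|e\|^2/\wh\gamma$. The term $HE_0$ has conditional mean zero and conditional second moment at most $\Omega\tr(B^{-1})\le\Omega\dim\cH/\wh\gamma$. Thus
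\[
\E[\wh\gamma\,\|\wh\theta_j-\theta_j^*\|^2]\le\E\|e\|^2+\Omega\,\E[\dim\cH].
\]
Apply \eqref{eq:bias} and Part III. \hfill$\square$

\section{Proofs of the corollaries}

The Bernstein condition implies $\E[Y_{ij}^2]\le\sigma^2$ and $(\E|Y_{ij}|^q)^{1/q}\le3q\sigma$ for $q\ge2$. We also need a lemma on random splits. Its proof adapts the leave-one-out argument of Mourtada and Rosasco \cite{MR}.

\begin{lemma}\label{lem:split}
Let $x_l$ be fixed vectors with $\|x_l\|\le1$, and let $\zeta_l$ be independent {\rm Bernoulli}$(1/2)$ variables. Then $\E[(I+\sum_l\zeta_lx_lx_l^\T)^{-1}]\preceq(I+\frac15\sum_lx_lx_l^\T)^{-1}$.
\end{lemma}

\noindent\emph{Proof.}
Let $G$ be the random inverse. Fix $l$, and let $G_+$ and $G_-$ be its values with $\zeta_l$ set to one and zero. By the Sherman--Morrison formula, $G_-x_l=(1+x_l^\T G_-x_l)G_+x_l$, and the scalar factor lies in $[1,2]$. Hence
\[
\E[Gx_lx_l^\T G]\preceq\tfrac52\E[G_+x_lx_l^\T G_+]=5\,\E[\zeta_lGx_lx_l^\T G].
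\]
With $B=I+\frac15\sum_lx_lx_l^\T$, it follows that $\E[G]=\E[GG^{-1}G]\succeq\E[GBG]\succeq\E[G]\,B\,\E[G]$. Therefore $\E[G]^{-1}\succeq B$. \hfill$\square$

\medskip\noindent{\bfseries Corollary \ref{cor:indep}.}
The rescaled data have mean $M$. Their errors $E_{ij}=\omega_{ij}Y_{ij}/\sqrt{p_j}-M_{ij}$ are independent with variance at most $\sigma^2$.

We first bound $\|E\|$. By \cite[Corollary 3.12 and Remark 3.13]{BvH}, a symmetric $n\times n$ matrix $W$ with independent centered entries on and above the diagonal, bounded by $L$ and with $\max_i\sum_j\E[W_{ij}^2]\le s^2$, satisfies
\[
\P(\|W\|\ge Cs+x)\le n\exp(-cx^2/L^2).
\]
Replace $Y_{ij}$ by zero when $|Y_{ij}|>24e\sigma\log n$. This happens with probability at most $n^{-8}$ and changes the mean by at most $\sigma n^{-4}$. The symmetric dilation of the truncated and centered error matrix has $s\le\sigma\sqrt n$ and
\[
L\le C\sigma\log n/\sqrt{\min\nolimits_kp_k}\le C\sigma\sqrt{n/\log n}.
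\]
For large $C_0$ we conclude that $\P(\|E\|>\lambda)\le n^{-6}+n^{-2}\le1/N$. By Lemma \ref{lem:tau}(iii), $\E[m_{1/2}]\le1$ for every split.

Condition (B3) holds with $\Omega=\sigma^2$ and $\kappa=\sigma^2/\mu=N/(C_0^2n)$. As $d\le n$, we have $\kappa d/N\le1/4$. Write $M=FV^\T$ with $F^\T F=NI$, and put $x_l=v_l/\sqrt{2\mu}$. Then $\|v_l\|^2\le a^2\le\mu$. Also $\Lambda_g\preceq2\mu I$, so $J_g\succeq\sum_{l\in S_g}x_lx_l^\T$.

Apply Theorem \ref{thm:main} given the split; it holds trivially if a view is empty. At $\tau=1/2$, its first two terms are at most $41\sum_gv_j^\T(I+J_g)^{-1}v_j$. Averaging over the split with Lemma \ref{lem:split},
\[
\E[(I+J_g)^{-1}]\preceq\Big(I+\tfrac15\sum_{l\ne j}x_lx_l^\T\Big)^{-1}\preceq10\,(I+V^\T V/\mu)^{-1}.
\]
Finally, $Nv_j^\T(I+V^\T V/\mu)^{-1}v_j=\lambda^2\ell_j$. This proves \eqref{eq:column}, and the summed bound follows from $\sum_j\ell_j\le r$. \hfill$\square$

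\medskip\noindent{\bfseries Corollary \ref{cor:gls}.}
Replacing $(F,V)$ by $(F/s,sV)$ changes neither \eqref{eq:balance} nor \eqref{eq:gls}, so we may assume (B1). Conditions (B2) and (B3) hold with $\kappa=1$ and $\Omega=\{\Psi_{jj}+(1-p_j)a^2\}/p_j$, and $d\le2TK$. For a unit vector $u$, the variable $\langle\xi_i,u\rangle$ has the form $\sum_t\langle\eps_{it},x_t\rangle$ with $\sum_tx_t^\T\Psi_tx_t=1$. By independence, $\xi_i$ is $C\psi$-sub-Gaussian, and Lemma \ref{lem:tau}(i) applies. In \eqref{eq:main}, use $(I+J_1+J_2)^{-1}\preceq J^{-1}/(1-\delta)$ and $(\tau^2I+J_g)^{-1}\preceq8J^{-1}$. \hfill$\square$

\medskip\noindent{\bfseries Corollary \ref{cor:ridge}.}
Each row of $E_g$ has covariance between $\Psi_{S_g}$ and $\Psi_{S_g}+(\sigma^2/p)I$. Since $\mu\ge\sigma^2/p$, we may take $\kappa=1$, and $\Lambda_g\preceq\Psi_{S_g}+2\mu I$. Also $d\le r+TK\sigma^2/(p\mu)\le N/4$. By Minkowski's inequality, the moment bound of Lemma \ref{lem:tau}(ii) holds with $R=C\sigma\sqrt{TK}(\log n)/(p\sqrt\mu)$. Its condition on $\tau$ then holds for large $C_0$. Apply Theorem \ref{thm:main} with $\Omega=\sigma^2/p_j$. \hfill$\square$

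\section{Proofs of the lower bounds}

{\bfseries Theorem \ref{thm:lower}.}
(a) If the entries of $F$ are independent $\mathcal N(0,s^2)$, each row has posterior covariance $(s^{-2}I+J)^{-1}$. The Bayes risk is therefore $v^\T(s^{-2}I+J)^{-1}v$. Take $s=1$ for the first claim, and let $s\to\infty$ for the second.

(b) Let $\pi=J_1/(1+J_1)\ge1/2$. Let $X_1\in\R^{N\times(m+1)}$ and $z\in\R^N$ have independent standard normal entries. For a unit vector $u$, set
\[
F=\sqrt\pi\,X_1u+\sqrt{1-\pi}\,z .
\]
Then $F$ is standard normal. The matrix $E_1=X_1-\sqrt\pi\,Fu^\T$ is independent of $F$ and has row covariance $I-\pi uu^\T$. So $V_1=\sqrt\pi\,u$, and the information is $\pi/(1-\pi)=J_1$ for every $u$.

Let $h^2=\min\{1,m/(32NJ_2)\}$. Draw $\zeta$ uniformly from $\{-1,1\}^m$ and put $u=(\sqrt{1-h^2},\,h\zeta/\sqrt m)$. Reveal $z$ to the estimator, and condition on $(X_1,z)$, whose law does not depend on $u$. Since $N\ge Cm$, the event $NI/4\preceq X_1^\T X_1\preceq4NI$ has probability at least $1/2$. We work on this event.

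The remaining data are $X_0$ and $X_2$. If $u$ and $u'$ differ in one sign, the Kullback--Leibler divergence between their laws is
\[
\tfrac12(v^2/\Omega+J_2)\,\pi\,\|X_1(u-u')\|^2\le16NJ_2h^2/m\le\tfrac12 .
\]
By Pinsker's inequality, any procedure gets each sign wrong with probability at least $1/4$. As in Assouad's lemma, every $\wh u$ then satisfies $\E\|\wh u-u\|^2\ge h^2/4$.

Given $\wh\theta$, let $X_1\wh u$ be the projection of $(\wh\theta/v-\sqrt{1-\pi}\,z)/\sqrt\pi$ onto $\col(X_1)$. Then $N^{-1}\|\wh\theta-vF\|^2\ge v^2\pi\|\wh u-u\|^2/4$. The risk averaged over $\zeta$ is thus at least $v^2h^2/64$, which proves (b).

(c) Give $v$ the prior $\mathcal N(0,s^2I)$. The Bayes risk is $N^{-1}\Omega\,\E\tr\{F(F^\T F+\Omega s^{-2}I)^{-1}F^\T\}$. It increases to $r\Omega/N$ as $s\to\infty$. \hfill$\square$

\medskip\noindent{\bfseries Theorem \ref{thm:equiv}.}
By rescaling, take $\nu^2=2$. Then $\Sigma=I+KP_0$, where $P_0$ is the rank-$T$ projection onto vectors that are constant within periods. The matrix $U=V/\sqrt T$ has orthonormal columns, and $P_0U=0$.

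Let the entries of $F$ be independent $\mathcal N(0,K/T)$. The rows of $X$ are then independent $\mathcal N(0,I+KP_*)$, where $P_*=P_0+UU^\T$ has rank $T+r$. The posterior mean of $FV^\T$ is $sXUU^\T$ with $s=K/(K+1)$. So the average squared error is at least $\E\|\wh\Theta(X)-sXUU^\T\|_{\mathsf F}^2$.

Let $Q$ be an independent, uniformly distributed orthogonal map of the range of $P_*$, extended by the identity on its complement. Then $XQ$ has the same law as $X$. By equivariance, the last expectation equals
\[
\E\|\wh\Theta(X)-sXQUU^\T Q^\T\|_{\mathsf F}^2 .
\]
The projection $QUU^\T Q^\T$ has mean $\phi P_*$ with $\phi=r/(T+r)$. Given $X$, the total variance of $XQUU^\T Q^\T$ is therefore $\phi(1-\phi)\|XP_*\|_{\mathsf F}^2$. Since $\E\|XP_*\|_{\mathsf F}^2=N(K+1)(T+r)$, the average error per entry is at least
\[
\frac{s^2\phi(1-\phi)(K+1)(T+r)}{TK}=\frac K{K+1}\cdot\frac r{T+r}\ge\frac{\nu^2r}{3(T+r)} .
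\]

For the upper bound, every period has information $2\nu^{-2}I_r$. An even split of the other $T-1$ periods satisfies \eqref{eq:balance} with $\delta=1/T$. Moreover $\sum_jv_j^\T J^{-1}v_j=\nu^2r/2$. Average \eqref{eq:gls} over $j$ with $\tau^2=CTK/N$. \hfill$\square$

\end{document}
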